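# MINIMIZING CONVEX MULTIPLE INTEGRALS: THE CRITICAL GROWTH FOR ULAM STABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ulam asked when the minimizers of a variational integral move only slightly if its Lagrangian is changed by a uniformly small amount. We determine the growth exponents for which this holds, in the uniform norm, for all convex Lagrangians $F(\nabla u)$ with two-sided $p$-growth, $p>1$, acting on vector-valued maps of $n\ge2$ variables. If $p\ge n-1$, the set of minimizers is Hausdorff upper semicontinuous for every such $F$, on every bounded $C^1$ domain and for all Lipschitz boundary data. If $p<n-1$, there is, for a suitable number of components, a real-analytic $F$ in this class, with positive definite Hessian, for which every Dirichlet problem is unstable: some arbitrarily small convex perturbations have only unbounded minimizers. The same threshold decides whether convexity and $p$-growth force minimizers to be continuous. For quadratic growth they do so in dimension three and fail to do so in dimension four; in the plane, minimizers need not be Lipschitz. The counterexamples are strictly convex, but no uniform ellipticity is claimed for them.

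*Mathematics Subject Classification.* 49K40, 49N60, 49J53.

*Key words and phrases.* Ulam stability, Hausdorff upper semicontinuity, convex multiple integrals, singular minimizers.

## 1. Statement of the problem

Throughout, $n\ge2$, $m\ge1$, $1<p<\infty$ and $p'=p/(p-1)$. We write $B_r$ for the open ball of radius $r$ about the origin of $\mathbb R^n$, $S$ for the unit sphere, and $\mathbb M$ for the Euclidean space of $m\times n$ matrices. The divergence of a matrix field is taken row by row, and "homogeneous" means positively homogeneous. We fix $\chi\in C_c^\infty(B_1)$ with $0\le\chi\le1$ and $\chi=1$ on $B_{1/2}$, and set $\chi_r=\chi(\cdot/r)$.

Let $\Gamma_p$ be the class of convex functions $F:\mathbb M\to\mathbb R$ such that, for some $\Lambda\ge1$,
$$\Lambda^{-1}|\xi|^p-\Lambda\le F(\xi)\le\Lambda(1+|\xi|^p)\qquad\forall\,\xi\in\mathbb M. \tag{1}$$
A *minimizer* on a bounded open set is a $W^{1,p}$ map which minimizes $\int F(\nabla u)$ for its own boundary values. A *local minimizer* is a minimizer on every relatively compact open subset of its domain.

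1.1. **Ulam stability of a Dirichlet problem.** Let $\Omega\subset\mathbb R^n$ be nonempty, bounded and open, and let $\varphi\in W^{1,p}(\Omega;\mathbb R^m)$. A *$\delta$-perturbation* of $F$ is a Borel function $G$ on $\Omega\times\mathbb R^m\times\mathbb M$ such that $|G(x,y,\xi)-F(\xi)|\le\delta$ everywhere. Denote by $\mathfrak A(G)$ the set of minimizers of $\int_\Omega G(x,v,\nabla v)$ in $\varphi+W_0^{1,p}$.

We call the problem $(F,\Omega,\varphi)$ *Ulam stable* if $\mathfrak A$ is Hausdorff upper semicontinuous at $F$ for the uniform norm. Explicitly, for each $\varepsilon>0$ there must be $\delta>0$ such that every $\delta$-perturbation satisfies
$$\mathfrak A(G)\subset\mathfrak A(F)+\{w:\|w\|_{L^\infty(\Omega)}\le\varepsilon\}. \tag{2}$$
This is the form for multiple integrals of a question of Ulam [15]. Nothing is assumed about the derivatives of $G-F$, so the two Euler–Lagrange systems need not be close.

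1.2. **Classical results.** Starting from Ulam's question, Ernst and Théra [8] characterized the convex functions on a normed space whose approximate minima are Hausdorff upper semicontinuous under Attouch–Wets perturbations. Their perturbations are arbitrary convex functions. Those in (2) are local, and distances are measured in a norm which the energy need not control. For integral functionals, Ulam's question was studied by Bobylev [5] and, through the theory of well-posedness, by Bertirotti [4].

Under (1), minimizers of $\delta$-perturbations accumulate weakly at $\mathfrak A(F)$ as $\delta\to0$. The difficulty is to make the convergence uniform. The Sobolev embedding does this when $p>n$. The theory of quasi-minimizers provides the necessary continuity when $m=1$, and also when $p>n-\epsilon$ with $\epsilon$ depending on $\Lambda$; see [9].

More is known about the unperturbed problem when $F$ is uniformly elliptic. If $p=2$ and $F$ is smooth with Hessian between two positive multiples of the identity, minimizers are smooth in the plane and continuous for $n\le4$ (Morrey and Campanato; see [6, 9]). Šverák and Yan [14] constructed Lagrangians of this kind with a non-Lipschitz minimizer for $n=3$ and an unbounded one for $n=5$. These results point to the thresholds $p=n$ for growth alone and $p=n-2$ for uniform ellipticity. To our knowledge, the threshold for convexity was not known.

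1.3. **Scope and plan of the article.** We show that this threshold is $p=n-1$, and that the endpoint belongs to the stable side.

Section 2 proves that, for $F\in\Gamma_p$ and $p\ge n-1$, local minimizers are Hölder continuous, and (2) holds on $C^1$ domains with Lipschitz data (Proposition 1). First-order estimates obtained by translating a minimizer appear in Savaré [12], and Lledos [10] uses translations to prove uniqueness without strict convexity. To reach the endpoint we test the Euler–Lagrange system with a half-Laplacian.

Section 3 constructs, for every $\kappa\in(0,n-1)\setminus\{1,p\}$ and a suitable $m$, a strictly convex $F\in\Gamma_p$ with a minimizer whose energy density is a multiple of $|x|^{-\kappa}$ (Proposition 2). As in [11, 14], the map is built first and the Lagrangian afterwards. The new ingredient is a Weierstrass-type angular profile. We keep $m$ finite by letting widely separated scales share a component, a device taken from Assouad's embedding theorem [2].

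Section 4 shows that, for $p<n-1$ and a suitable analytic Lagrangian, an arbitrarily small perturbation can implant this singularity in any minimizer (Proposition 3). The characterization follows in Theorem 1.

## 2. Decay of the energy under convexity alone

Let $F\in\Gamma_p$. Its Fenchel conjugate $F^\star$ belongs to $\Gamma_{p'}$. We set
$$\mathcal D(\xi,\sigma)=\mathcal D_F(\xi,\sigma)=F(\xi)+F^\star(\sigma)-\sigma\cdot\xi\ge0 .$$
If $\sigma\in\partial F(\eta)$, then $|\sigma|\le C(1+|\eta|^{p-1})$ and $\mathcal D(\xi,\sigma)=F(\xi)-F(\eta)-\sigma\cdot(\xi-\eta)$. By (1) and Young's inequality,
$$1+|\xi|^p\le C\big(\mathcal D(\xi,\sigma)+1+|\eta|^p\big)\qquad\forall\,\sigma\in\partial F(\eta). \tag{3}$$
This inequality will replace ellipticity.

By convex duality [7], $u$ is a minimizer if and only if there is $\sigma\in L^{p'}$ with $\operatorname{div}\sigma=0$ and $\sigma\in\partial F(\nabla u)$ almost everywhere. We call $\sigma$ a *stress* of $u$.

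2.1. **An interaction estimate.** We treat two cases together.

- In the interior case, $Q_r=B_r$ and $d=n$.
- In the boundary case, $Q_r=B_r\cap\{x_n>0\}$, $d=n-1$, and all maps have zero trace on $\{x_n=0\}$.

We identify $\mathbb R^d$ with the span of the first $d$ coordinate vectors, and put $E_u(r)=\int_{Q_r}(1+|\nabla u|^p)$. In Lemmas 1–3, constants depend only on $n,m,p,\Lambda$ and on the exponents named in the statements.

**Lemma 1.** *Let $u$ be a minimizer on $Q_1$ with stress $\sigma$, and let*
$$M(x,h)=\big(\sigma(x+h)-\sigma(x)\big)\cdot\big(\nabla u(x+h)-\nabla u(x)\big),\qquad h\in\mathbb R^d .$$
*Then $M(x,h)\ge\mathcal D(\nabla u(x),\sigma(x+h))\ge0$, and*
$$\int_{Q_{1/4}}\int_{|h|<1/4}\frac{M(x,h)}{|h|^{d+1}}\,dh\,dx\le C\,E_u(1). \tag{4}$$

*Proof of Lemma 1:* The first assertion holds because $M(x,h)$ is the sum of $\mathcal D(\nabla u(x),\sigma(x+h))$ and $\mathcal D(\nabla u(x+h),\sigma(x))$.

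In the interior case, subtract from $u$ its mean. In both cases Poincaré's inequality then gives $\|\sigma\|_{p'}\|u\|_{W^{1,p}}\le CE_u(1)$. Products with $\chi$ or $\nabla\chi$ are extended by zero to the space or to the half-space.

Let $\Pi_t$ be the Poisson semigroup in the first $d$ variables, and let $L_t=(I-\Pi_t)/t$. This operator commutes with derivatives, and
$$\langle f,L_tg\rangle=\frac12\iint\big(f(x+h)-f(x)\big)\cdot\big(g(x+h)-g(x)\big)K_t(h)\,dh\,dx,$$
where $K_t(h)=c_d(t^2+|h|^2)^{-(d+1)/2}$. Since $L_t$ is the average of $\Pi_s(-\Delta_{\mathbb R^d})^{1/2}$ over $0<s<t$, the boundedness of the Riesz transforms [13] gives
$$\|L_tf\|_p\le C\|\nabla f\|_p$$
uniformly in $t$. Also $\|L_t\chi\|_\infty\le C$.

The map $\chi L_t(\chi u)$ belongs to $W_0^{1,p}(Q_1)$. Using it to test $\operatorname{div}\sigma=0$, we obtain
$$\langle\chi\sigma,L_t(\chi\nabla u)\rangle=-\langle\chi\sigma,L_t(u\otimes\nabla\chi)\rangle-\langle\sigma\nabla\chi,L_t(\chi u)\rangle\le CE_u(1).$$
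For numbers $a,b$ and matrices $\sigma,\sigma',\xi,\xi'$ one has
$$(a\sigma-b\sigma')\cdot(a\xi-b\xi')=ab\,(\sigma-\sigma')\cdot(\xi-\xi')+(a-b)(a\,\sigma\cdot\xi-b\,\sigma'\cdot\xi').$$
Consequently,
$$\frac12\iint\chi(x)\chi(x+h)M(x,h)K_t(h)=\langle\chi\sigma,L_t(\chi\nabla u)\rangle-\langle\chi\,\sigma\cdot\nabla u,L_t\chi\rangle\le CE_u(1).$$
Letting $t\downarrow0$ proves (4), by monotone convergence. △

**Lemma 2.** *Let $0<s\le1$ and $s<d$. There are $\lambda\in(s,n)$ and $C$ such that every minimizer on $Q_R$ satisfies*
$$E_u(r)\le C(r/R)^\lambda E_u(R)\qquad\forall\,r\le R .$$

*Proof of Lemma 2:* The rescaling $u(Rx)/R$ preserves minimality, so we take $R=1$. Put $r_j=2^{-j}$ and $e_j=r_j^{-s}E_u(r_j)$. For $j\ge2$, let $M_j$ be the part of the integral (4) where $r_{j+1}<|h|<r_j$.

Let $k\ge1$. Apply (3) with $\xi=\nabla u(x)$ and $\eta=\nabla u(x+h)$. Integrate over $x\in Q_{r_{j+k}}$ and average over $r_{j+1}<|h|<r_j$. The point $y=x+h$ lies in $Q_{r_{j-1}}$, and for fixed $y$ the possible values of $h$ form a set of $d$-dimensional measure at most $Cr_{j+k}^d$. Hence
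$$E_u(r_{j+k})\le Cr_jM_j+C2^{-kd}E_u(r_{j-1}).$$
As $s\le1$, this yields
$$e_{j+k}\le C2^{ks}M_j+C2^{-k(d-s)}e_{j-1}.$$
Fix $k$ so that the last coefficient is at most $1/2$. Sum over $2\le j\le J$, absorb the last term and let $J\to\infty$. By (4), $\sum_{j\ge0}e_j\le Ce_0$.

By rescaling, the tails $T_i=\sum_{j\ge i}e_j$ satisfy $T_i\le Ce_i=C(T_i-T_{i+1})$ for every $i$. They therefore decay geometrically, which gives the assertion with some $\lambda>s$. We may decrease $\lambda$ so that $\lambda<n$. △

2.2. **Passing to the perturbed problem.** Without uniform convexity, a map of almost minimal energy need not be close to a minimizer in $W^{1,p}$. Inequality (3) nevertheless transfers the decay estimate.

**Lemma 3.** *Let $\lambda$ be as in Lemma 2 and let $0<\lambda'<\lambda$. There are $\epsilon_0>0$ and $C$ with the following property. Suppose that $K\ge0$ and that $w\in W^{1,p}(Q_R)$ satisfies*
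$$\int_{Q_r}F(\nabla w)\le\int_{Q_r}\Big(F(\nabla z)+\epsilon_0(|\nabla w|^p+|\nabla z|^p)+K\Big) \tag{5}$$
*for all $r\le R$ and all $z\in w+W_0^{1,p}(Q_r)$. Then $E_w(r)\le C(r/R)^{\lambda'}(E_w(R)+KR^n)$ for $r\le R$.*

*Proof of Lemma 3:* Let $z\in w+W_0^{1,p}(Q_r)$ be a minimizer, with stress $\sigma$. By (1), $E_z(r)\le CE_w(r)$. Since $\operatorname{div}\sigma=0$,
$$\int_{Q_r}\mathcal D(\nabla w,\sigma)=\int_{Q_r}\big(F(\nabla w)-F(\nabla z)\big)\le C\epsilon_0E_w(r)+CKr^n .$$
Relation (3) and Lemma 2 give, for $0<\theta<1$,
$$E_w(\theta r)\le C(\theta^\lambda+\epsilon_0)E_w(r)+CKr^n .$$
Choose $\theta$ with $4C\theta^\lambda\le\theta^{\lambda'}$, and take $\epsilon_0=\theta^\lambda$. Then $f(r)=r^{-\lambda'}E_w(r)$ satisfies $f(\theta r)\le\frac12f(r)+C'KR^{n-\lambda'}$. Iteration completes the proof. △

**Proposition 1.** *Let $F\in\Gamma_p$ with $p\ge n-1$.*

*i) Every local minimizer is locally Hölder continuous with an exponent larger than $1-(n-1)/p$.*

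*ii) If $\Omega$ is a bounded $C^1$ domain and $\varphi$ is Lipschitz, then $(F,\Omega,\varphi)$ is Ulam stable.*

*Proof of Proposition 1:* We use Morrey's Dirichlet growth theorem [9]: a locally uniform bound $\int_{B_r(x)}|\nabla u|^p\le Cr^\lambda$, with $n-p<\lambda<n$, implies Hölder continuity with exponent $1-(n-\lambda)/p$. Statement i) follows from Lemma 2 with $s=1$ and $d=n$.

For ii), take $s=1$ if $n\ge3$, and take $s\in(0,1)$ with $s\ge2-p$ if $n=2$. Then $n-p\le s<n-1$. Choose $\lambda'>s$ and $\epsilon_0$ for which Lemma 3 holds in both cases.

Let $v\in\mathfrak A(G)$, where $G$ is a $1$-perturbation. The constants below do not depend on $G$ or $v$. Comparison with $\varphi$ bounds $v$ in $W^{1,p}(\Omega)$. On every ball contained in $\Omega$, the map $v$ satisfies (5) with $K=2$.

Let $x_0\in\partial\Omega$ and $\eta\in(0,1)$. A rigid motion, which does not change $\Lambda$, brings $x_0$ to the origin and represents $\Omega$ locally as $\{x_n>g(x')\}$, with $g(0)=0$ and $|\nabla g|\le\eta$. The size of the neighborhood depends on $\eta$, but not on $x_0$. The map $\Psi(x)=(x',x_n+g(x'))$ preserves volume. For $\eta$ small enough, the bound on the subgradients of $F$ and Young's inequality give
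$$\big|F\big(\xi(\nabla\Psi)^{-1}+\nabla\varphi\circ\Psi\big)-F(\xi)\big|\le\epsilon_0|\xi|^p+C .$$
Thus $(v-\varphi)\circ\Psi$ satisfies (5) on a half-ball of fixed radius. Lemma 3 yields
$$\int_{\Omega\cap B_r(x_0)}(1+|\nabla v|^p)\le Cr^{\lambda'}\qquad\forall\,r>0. \tag{6}$$

The same bound holds at a point of $\Omega$ at distance $\rho$ from the boundary. For $r\ge\rho$, apply (6) at a nearest boundary point. For $r<\rho$, use the interior case of Lemma 3 with $R=\rho$. Extending $v-\varphi$ by zero and applying Morrey's theorem, we see that all these maps $v$ lie in one bounded subset of a Hölder space on $\overline\Omega$.

Now let $v_k\in\mathfrak A(G_k)$, where $G_k$ is a $\delta_k$-perturbation and $\delta_k\to0$. This is a minimizing sequence for $\int_\Omega F(\nabla v)$. Every subsequence has a further subsequence converging both weakly in $W^{1,p}$ and uniformly. By lower semicontinuity the limit belongs to $\mathfrak A(F)$, and (2) follows. △

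## 3. Homogeneous minimizers with a rough profile

Fix $\kappa\in(0,n-1)\setminus\{1,p\}$, and put
$$\alpha=1-\kappa/p,\qquad\beta=-\kappa/p',\qquad\nu=n-1+\beta .$$
Then $0\ne\alpha<1$, $1-n<\beta<0$ and $\alpha+\nu=n-\kappa$. Because $\kappa<n-1$, we can choose
$$1<\mu<\min(2,n-\kappa),\qquad\gamma=(\mu-1)/2. \tag{7}$$

A scalar function $u$ on $\mathbb R^n\setminus\{0\}$ is *admissible* if it is locally $C^{1,\gamma}$ and homogeneous of degree $\alpha$. A vector field $\sigma$ on this set is *admissible* if it is continuous, homogeneous of degree $\beta$, and divergence-free in the sense of distributions. For instance, if $T$ is a smooth tangent field on $S$, the $\beta$-homogeneous extension of
$$\sigma_T(y)=\nu\,T(y)-(\operatorname{div}_ST)(y)\,y \tag{8}$$
is admissible.

Let $\mathcal K$ be the space of *finite* sums of kernels
$$k(x,y)=\nabla u(x)\cdot\sigma(y),\qquad x,y\in S,$$
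with $u$ and $\sigma$ admissible. In this section $h$ stands for $|x-y|$. We look for $k\in\mathcal K$ such that
$$k(x,x)=1,\qquad k(x,y)\le1-c\,h^\mu \tag{9}$$
for some $c>0$. The terms of $k$ will be the components of a minimizer and the rows of its stress.

3.1. **Three constructions of kernels.** The first one prescribes a first-order expansion along the diagonal.

**Lemma 4.** *Let $a:S\to\mathbb R$ and $A:S\to\mathbb R^n$ be of class $C^\gamma$. There are $k,k'\in\mathcal K$ such that, uniformly on $S\times S$,*
$$k(x,y)=a(x)+A(x)\cdot(y-x)+O(h^2),\qquad k'(x,y)=a(y)+A(y)\cdot(x-y)+O(h^2).$$

*Proof of Lemma 4:* Since $x\cdot(y-x)=-h^2/2$, we may change the normal component of $A$. Arrange that $A(x)\cdot x=\beta a(x)$ when constructing $k$, and that $A(x)\cdot x=(\alpha-1)a(x)$ when constructing $k'$. By the formulas of Euler and Taylor, it suffices to find $k$ with smooth fields $\sigma$ and $\nabla_yk(x,x)=A(x)$, and $k'$ with smooth functions $u$ and $\nabla_xk'(y,y)=A(y)$. Here the kernels are extended off $S\times S$ by their defining formula.

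Extend $A$ homogeneously with degree $-1-\kappa$. The number $(1-\kappa)(n-1-\kappa)$ is nonzero and smaller than $n-1$, so it is not an eigenvalue of $-\Delta_S$. Schauder theory on $S$ therefore gives a field $W\in C^{2,\gamma}_{\rm loc}(\mathbb R^n\setminus\{0\})$, homogeneous of degree $1-\kappa$, with $\Delta W=A$. Set
$$J_{il}=\partial_iW_l+\frac1{n-1}\big(\partial_lW_i-\delta_{il}\operatorname{div}W\big).$$
This matrix field is traceless, locally $C^{1,\gamma}$ and homogeneous of degree $-\kappa$, and
$$\sum_i\partial_iJ_{il}=A_l. \tag{10}$$

*Construction of $k$.* Fix $x\in S$. Since $\beta\ne0$, the Jacobian of $\sigma_T$ at $x$ determines $\sigma_T(x)$. By (8), it therefore determines the first jet of $T$ and the gradient of $\operatorname{div}_ST$ at $x$. These are $n(n-1)+(n-1)=n^2-1$ freely prescribable numbers. Hence every traceless matrix occurs as such a Jacobian.

By compactness, there are finitely many smooth admissible fields $\sigma^j$ whose Jacobians span the traceless matrices at every point of $S$. A smooth family of linear surjections has a smooth right inverse. We can thus write $J_{il}=\sum_ju^j\,\partial_l\sigma^j_i$ on $S$, with $u^j\in C^{1,\gamma}(S)$. The identity persists off $S$ if $u^j$ is extended with degree $\alpha$, because $\alpha+\beta-1=-\kappa$. As $\operatorname{div}\sigma^j=0$, relation (10) becomes
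$$A_l=\sum_j\nabla u^j\cdot\partial_l\sigma^j,$$
which is the required identity.

*Construction of $k'$.* Since $\alpha\ne0,1$, the Hessian at $x$ of a smooth admissible function determines its second jet on $S$. That jet consists of $n(n+1)/2$ arbitrary numbers. Hence there are finitely many smooth admissible functions $u^j$ whose Hessians span the symmetric matrices at every point of $S$.

Products of an antisymmetric and a symmetric matrix span the traceless matrices. Indeed, such products are traceless, and $(e\otimes f-f\otimes e)(f\otimes f)=e\otimes f$ for all orthonormal $e,f$. We can therefore write
$$J_{il}=\sum_{j,q}\omega^j_{iq}\,\partial_q\partial_lu^j,$$
where the $\omega^j$ are antisymmetric, of class $C^1$ and homogeneous of degree $\beta+1$. The fields $\sigma^j_q=\sum_i\partial_i\omega^j_{iq}$ are admissible. By antisymmetry, (10) becomes $A_l=\sum_j\sigma^j\cdot\partial_l\nabla u^j$, as required. △

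The second construction gives the inequality in (9) at short distances.

**Lemma 5.** *There are $k_1\in\mathcal K$ and $C_1>0$ such that $k_1(x,x)=0$ and $k_1(x,y)\le-h^\mu+C_1h^2$.*

*Proof of Lemma 5:* *Step 1: elementary waves.* Let $t$ be one of the $n$ coordinate functions on $S$, and let $\tau=\nabla_St$. For $N\ge1$, let $u_N$ be the $\alpha$-homogeneous extension of $N^{-1}e^{iNt}$, and let $\sigma_N$ be given by (8) with $T=iN^{-1}e^{iNt}\tau$. Their real and imaginary parts are admissible. On $S$,
$$\nabla u_N(x)=e^{iNt(x)}\Big(i\tau(x)+\frac\alpha Nx\Big),\qquad\sigma_N(y)=e^{iNt(y)}\Big(|\tau(y)|^2y+\frac iNV(y)\Big),$$
where $V(y)=\nu\tau(y)+(n-1)t(y)y$. Thus
$$k_{N,N'}(x,y):=\operatorname{Re}\big(\nabla u_N(x)\cdot\overline{\sigma_{N'}(y)}\big)=\operatorname{Re}\big(e^{i(Nt(x)-N't(y))}H\big),$$
with
$$H=i|\tau(y)|^2\,\tau(x)\cdot y+\frac\alpha N|\tau(y)|^2\,x\cdot y+\frac1{N'}\tau(x)\cdot V(y)-\frac{i\alpha}{NN'}x\cdot V(y). \tag{11}$$
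The first term vanishes on the diagonal, since $\tau(x)\cdot y=t(y)-t(x)+t(x)h^2/2$.

If $N\ge N'$, let $R_{N,N'}$ be the remainder after subtracting from $k_{N,N'}$ its Taylor polynomial
$$k_{N,N'}(x,x)+\nabla_{S,y}k_{N,N'}(x,x)\cdot(y-x).$$
If $N<N'$, define $R_{N,N'}$ by expanding in $x$ at the point $y$ instead.

Suppose $N\ge N'$. By (11), the $y$-derivatives of $k_{N,N'}$ of order $q\le2$ are bounded by $C(N')^{q-1}(1+N'h)$. Use Taylor's formula for $h\le1/N'$, and estimate each term separately for $h>1/N'$. The case $N<N'$ is symmetric, and we obtain
$$|R_{N,N'}|\le C\min\big(h,\ \min(N,N')\,h^2\big). \tag{12}$$
Moreover, each coefficient of the subtracted polynomial is the real part of $e^{i(N-N')t}$ times a function bounded in $C^1(S)$. These coefficients are therefore bounded by $C$ and have Lipschitz constants at most $C\max(N,N')$.

*Step 2: equal frequencies.* Let $N=N'$ and $\psi=N(t(x)-t(y))$. Since $\alpha+\nu=n-\kappa$, formula (11) reads
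$$H=\frac{|\tau(x)|^2}N(n-\kappa-i\psi)+H_2+\frac{H_1}N+\frac{H_0}{N^2},$$
where the $H_q$ are smooth, independent of $N$, and $O(h^q)$.

The last three terms contribute $O(h^2)$ to $R_{N,N}$, uniformly in $N$. Indeed, for $h\le1/N$ their products with $e^{i\psi}$ have bounded first and second derivatives. For $h>1/N$, both these products and their Taylor polynomials are $O(h^2)$. Hence
$$R_{N,N}=-\frac{|\tau(x)|^2}N\,\Theta(\psi)+O(h^2),\qquad\Theta(\psi)=(n-\kappa)(1-\cos\psi)-\psi\sin\psi. \tag{13}$$

The function $\Theta$ changes sign. However, integration by parts and (7) give
$$\int_0^\infty\frac{\Theta(\psi)}{\psi^{1+\mu}}\,d\psi=(n-\kappa-\mu)\int_0^\infty\frac{1-\cos\psi}{\psi^{1+\mu}}\,d\psi>0 .$$
Since $|\Theta(\psi)|\le C\min(\psi^2,|\psi|)$ and $1<\mu<2$, the continuous function $z\mapsto e^{-\mu z}\Theta(e^z)$ decays exponentially at both ends. Its Riemann sums thus converge to its integral, uniformly over translations of the grid. We can therefore fix $b>1$ such that
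$$\sum_{j\in\mathbb Z}b^{-j\mu}\Theta(b^jz)\ge c|z|^\mu\qquad\forall\,z\in\mathbb R .$$
The terms with $j<0$ sum to $O(z^2)$. With $N_j=b^j$ and $t(x)=x_q$, relation (13) gives
$$\sum_{j\ge0}N_j^{-2\gamma}R_{N_j,N_j}\le-c(1-x_q^2)|x_q-y_q|^\mu+Ch^2 .$$

Choose $q_0$ with $|x_{q_0}|$ maximal. Then $x_q^2\le1/2$ for $q\ne q_0$, and the identity $x\cdot(x-y)=h^2/2$ implies $h\le C\sum_{q\ne q_0}|x_q-y_q|+Ch^2$. Summing over the $n$ choices of $t$, we conclude that
$$\sum_t\sum_{j\ge0}N_j^{-2\gamma}R_{N_j,N_j}\le-c\,h^\mu+Ch^2. \tag{14}$$

*Step 3: finitely many components.* Let $K$ be a positive integer. For each $t$ and each residue class modulo $K$, form the sums
$$\sum_jN_j^{-\gamma}u_{N_j},\qquad\sum_jN_j^{-\gamma}\sigma_{N_j}$$
over the indices $j\ge0$ in that class. Recall that $\sum N_j^{-\gamma}f_j$ is of class $C^\gamma$ whenever $|f_j|\le C$ and $\operatorname{Lip}f_j\le CN_j$; this follows by splitting the sum at $N_j=1/h$. The real and imaginary parts of our sums are therefore admissible, and
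$$\tilde k=\sum_t\ \sum_{j\equiv l\ (\mathrm{mod}\,K)}(N_jN_l)^{-\gamma}k_{N_j,N_l}$$
belongs to $\mathcal K$.

By the same fact and Step 1, the Taylor polynomials of these terms add up to
$$a(x)+A(x)\cdot(y-x)+a'(y)+A'(y)\cdot(x-y),$$
with coefficients of class $C^\gamma$. Subtracting the kernels supplied by Lemma 4, we obtain an element of $\mathcal K$ of the form
$$\sum_t\ \sum_{j\equiv l\ (\mathrm{mod}\,K)}(N_jN_l)^{-\gamma}R_{N_j,N_l}+O(h^2).$$
It vanishes on the diagonal. The terms with $j=l$ are estimated by (14). In the other terms $|j-l|\ge K$, so by (12) their absolute values sum to at most
$$Cb^{-K\gamma}\sum_{l\ge0}N_l^{-2\gamma}\min(h,N_lh^2)\le Cb^{-K\gamma}h^\mu,$$
with $C$ independent of $K$. Take $K$ so large that this is at most half of the term $c\,h^\mu$ in (14), and multiply the kernel by $2/c$. △

The third construction removes the error $C_1h^2$ and makes the diagonal value positive.

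**Lemma 6.** *For every $\eta>0$ there is $k_2\in\mathcal K$, equal to a constant $a>0$ on the diagonal, such that $k_2(x,y)\le a-h^2+\eta h^\mu$.*

*Proof of Lemma 6:* Write $z=1-x\cdot y=h^2/2\in[0,2]$, and introduce the operators
$$Z_s=-z(2-z)\frac d{dz}+s(1-z),\qquad\mathcal L=\nu(n-1+\alpha)-Z_\alpha Z_\beta .$$
We claim that $(\mathcal LP)(z)$ belongs to $\mathcal K$ for every polynomial $P$.

The field $T_x(y)=P(z)\,(x-(x\cdot y)y)$ is a finite sum $\sum u^j(x)T^j(y)$, with $u^j$ smooth and $T^j$ smooth and tangent. Formula (8) gives
$$\sum_ju^j(x)\sigma_{T^j}(y)=\nu P(z)\,x-(Z_\beta P)(z)\,y .$$
Extend both sides in $x$ with degree $\alpha$, and take the divergence in $x$ at a point of $S$. The left side becomes an element of $\mathcal K$. On the right, $f(z)x$ becomes $(n-1+\alpha)f$ and $f(z)y$ becomes $Z_\alpha f$. This proves the claim.

At either endpoint $z=0$ or $z=2$, every $f$ that is smooth near it satisfies
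$$\mathcal Lf=\big(\nu(n-1+\alpha)-\alpha\beta\big)f=(n-1)(n-\kappa)f. \tag{15}$$
Choose $q$ with $\mu<2q<\min(2,n-\kappa)$. From $Z_sz^q=(s-2q)z^q+(q-s)z^{q+1}$ we see that $z^{-q}\mathcal Lz^q$ is a quadratic polynomial. Its leading coefficient is $-(q-\beta)(q+1-\alpha)<0$. Its value at $0$ is $(n-1+2q)(n-\kappa-2q)>0$, and its value at $2$ is positive by (15). By concavity,
$$\mathcal Lz^q\ge c_0z^q\ge\tfrac12c_0z\qquad\text{on }(0,2]$$
for some $c_0>0$.

Let $\zeta$ be smooth, zero near $0$ and equal to $1$ on $[1,\infty)$. Set $f_\theta=\zeta(z/\theta)z^q$. The operator $\mathcal L$ is a polynomial in $z$ and $z\,d/dz$, so $|\mathcal Lf_\theta|\le Cz^q$ uniformly in $\theta$. Since $f_\theta=z^q$ for $z\ge\theta$,
$$\mathcal Lf_\theta\ge\tfrac12c_0z-C\theta^{q-\mu/2}z^{\mu/2},\qquad(\mathcal Lf_\theta)(0)=0 .$$
Approximate $-f_\theta$ in $C^3[0,2]$ by a polynomial $P$ with $P(0)>0$. If the approximation is close enough, the derivative of $\mathcal LP+\mathcal Lf_\theta$ is bounded by $c_0/4$. Then
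$$(\mathcal LP)(z)\le(\mathcal LP)(0)-\tfrac14c_0z+C\theta^{q-\mu/2}z^{\mu/2},$$
and $(\mathcal LP)(0)>0$ by (15). For $\theta$ small, $k_2=8c_0^{-1}\mathcal LP$ has the required properties. △

3.2. **From the kernel to the Lagrangian.**

**Proposition 2.** *Let $\kappa\in(0,n-1)\setminus\{1,p\}$. There exist $m$, a strictly convex and $p$-homogeneous $F_0\in\Gamma_p$, and a local minimizer $U:\mathbb R^n\to\mathbb R^m$ for $F_0$, homogeneous of degree $1-\kappa/p$, such that*
$$F_0(\nabla U(x))=\frac1p|x|^{-\kappa}.$$
*Away from the origin, $U$ is of class $C^1$ and has a continuous, nonvanishing stress $\Sigma$, homogeneous of degree $-\kappa/p'$. The map $U$ is not Lipschitz near the origin, and it is unbounded there if $\kappa>p$.*

*Proof of Proposition 2:* Apply Lemma 6 with $\eta=1/(2C_1)$. A positive multiple of $k_1+C_1k_2$ then satisfies (9). Collect its finitely many functions into a map $U$, and its fields into the rows of a matrix $\Sigma$. For $x,y\in S$,
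$$\Sigma(x)\cdot\nabla U(x)=1,\qquad\Sigma(y)\cdot\nabla U(x)\le1-c|x-y|^\mu. \tag{16}$$
For $\epsilon>0$, define
$$\Phi(\xi)=\max_{y\in S}\Big(\Sigma(y)\cdot\xi+\epsilon\,|\xi-\nabla U(y)|^{\mu/\gamma}\Big).$$
This function is coercive. It is strictly convex, being an attained maximum of strictly convex functions. Since $\nabla U\in C^\gamma(S)$, relation (16) shows that, for small $\epsilon$, we have $\Phi(0)<1$ and $\Phi(\nabla U(x))=1$ on $S$.

Let $\mathcal N$ be the gauge of the strictly convex body $\{\Phi\le1\}$, and set $F_0=\mathcal N^p/p$. Then $F_0$ is strictly convex, $p$-homogeneous and in $\Gamma_p$. For $y\in S$ we have $\mathcal N(\xi)\ge\Sigma(y)\cdot\xi$, and both sides equal $1$ at $\xi=\nabla U(y)$. Thus $\Sigma\in\partial F_0(\nabla U)$ on $S$. Since $\beta=(p-1)(\alpha-1)$, this inclusion holds on $\mathbb R^n\setminus\{0\}$.

Both $\alpha$ and $\beta$ exceed $1-n$, so no singular term at the origin appears in the distributional gradient of $U$ or in the divergence of $\Sigma$. As $\kappa<n$, we have $U\in W^{1,p}_{\rm loc}(\mathbb R^n)$ and $\Sigma\in L^{p'}_{\rm loc}(\mathbb R^n)$. Hence $\Sigma$ is a stress and $U$ is a local minimizer. The remaining assertions follow from (16) and homogeneity. △

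## 4. A characterization of Ulam stability

4.1. **A Lagrangian with no stable problem.** A singular minimizer does not by itself make regular minimizers unstable. Two further lemmas are needed. The first is a variant of the fine approximation theorems of Azagra [3].

**Lemma 7.** *For every $F_1\in\Gamma_p$ there is a real-analytic $F\in\Gamma_p$, with everywhere positive definite Hessian, such that*
$$\mathcal D_F(\xi,\sigma)\le\mathcal D_{F_1}(\xi,\sigma)+o(1)\quad\text{as }|\sigma|\to\infty,\ \text{uniformly in }\xi. \tag{17}$$

*Proof of Lemma 7:* On each shell $j-1\le|\xi|\le j$, choose finitely many affine functions that support $F_1$ at points of the shell and whose maximum is at least $F_1-1/j$ there. Lower them by $1/j$, and list all the resulting functions as $\ell_1,\ell_2,\dots$ Then $\ell_i\le F_1-\epsilon_i$ for some $\epsilon_i>0$, and $F_1-\sup_i\ell_i$ tends to zero at infinity.

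Since $F_1$ is superlinear, $|\nabla\ell_i|\to\infty$. The inequality $\ell_i(\xi)\le\max_{|\eta-\xi|\le1}F_1(\eta)-|\nabla\ell_i|$ then shows that $\ell_i\to-\infty$ locally uniformly.

Choose $N_i\ge i\max(1,1/\epsilon_i)$. The series
$$H(\xi,t)=\sum_{i\ge1}\exp\big(N_i(\ell_i(\xi)-t)\big)$$
converges locally uniformly for complex arguments, so $H$ is analytic. For real arguments, $\partial_tH<0$ and $H(\xi,F_1(\xi))<1$. The equation $H(\xi,F(\xi))=1$ therefore defines an analytic function with $\sup_i\ell_i\le F\le F_1$. Differentiating it twice in a direction $a\ne0$ gives
$$-\partial_tH\;\nabla^2F[a,a]=\sum_iN_i^2e^{N_i(\ell_i-F)}\big(\nabla\ell_i\cdot a-\nabla F\cdot a\big)^2 .$$
The numbers $\nabla\ell_i\cdot a$ are not all equal, because $\sup_i\ell_i$ is superlinear. Hence $\nabla^2F$ is positive definite, and $F\in\Gamma_p$.

Finally, write $\sigma=\nabla F(\eta)$. Then $F^\star(\sigma)\le F_1^\star(\sigma)+(F_1-F)(\eta)$, and $|\eta|\to\infty$ as $|\sigma|\to\infty$. Together with $F\le F_1$, this proves (17). △

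The second lemma says that an arbitrarily small duality gap suffices to steer a minimizer to any prescribed gradient on a small ball.

If $\tau$ is a continuous divergence-free vector field on a ball about the origin, set
$$\omega[\tau]_{il}(x)=\int_0^1s^{n-2}\big(\tau_i(sx)x_l-\tau_l(sx)x_i\big)\,ds .$$
This matrix is antisymmetric and $\operatorname{div}\omega[\tau]=\tau$. For smooth $\tau$, the divergence of the integrand is $\frac d{ds}(s^{n-1}\tau(sx))$; the general case follows by mollification. Thus
$$\tau^{(r)}:=\operatorname{div}\big(\chi_r\,\omega[\tau]\big)=\chi_r\tau+\omega[\tau]\nabla\chi_r \tag{18}$$
is divergence-free, equals $\tau$ on $B_{r/2}$, has compact support in $B_r$, and is bounded by $C\sup_{B_r}|\tau|$. We apply this operation to matrix fields row by row.

It also applies to the stress $\Sigma$ of Proposition 2. For a row $\tau$ of $\Sigma$ one has $\omega[\tau]_{il}=(\tau_ix_l-\tau_lx_i)/\nu$, and $\operatorname{div}\omega[\tau]=\tau$ follows from Euler's identity for distributions.

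**Lemma 8.** *Let $F\in\Gamma_p$ be of class $C^1$. Let $u$ be a minimizer on $\Omega$ which is of class $C^1$ on a ball $B\Subset\Omega$ centered at the origin. If $P,Q\in\mathbb M$ and $\mathcal D(P,Q)<\delta$, there is a pair $(v,\sigma)$ such that:*

*i) $(v,\sigma)=(u,\nabla F(\nabla u))$ outside a compact subset of $B$;*

*ii) $\nabla v$ and $\sigma$ are continuous on $B$, $\operatorname{div}\sigma=0$, and $\mathcal D(\nabla v,\sigma)<\delta$;*

*iii) $(\nabla v,\sigma)=(P,Q)$ near the origin.*

*Proof of Lemma 8:* The set $\mathcal O=\{\mathcal D<\delta\}\subset\mathbb M^2$ is open. It is connected, since it contains the graph of $\nabla F$ and its fibers over the first variable are convex. Let $\mathcal R\subset\mathcal O$ be the set of points for which the conclusion holds.

Suppose that $(v,\sigma)$ satisfies i) and ii), and put $X_0=(\nabla v(0),\sigma(0))$. For $X=(P,Q)$ and small $r$, define
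$$\tilde v=v+\chi_r\,\big(v(0)+Px-v\big),\qquad\tilde\sigma=\sigma+(Q-\sigma)^{(r)} .$$
Then $(\nabla\tilde v,\tilde\sigma)=X$ on $B_{r/2}$. Moreover, as $r\to0$,
$$\sup_{B_r}\big|(\nabla\tilde v,\tilde\sigma)-X_0\big|\le C_0|X-X_0|+o(1),$$
where $C_0$ depends only on $n,m,\chi$. Hence $X\in\mathcal R$ whenever $C_0|X-X_0|<\operatorname{dist}(X_0,\mathbb M^2\setminus\mathcal O)$.

Applied to $(u,\nabla F(\nabla u))$, this shows that $\mathcal R$ is nonempty. Applied to pairs realizing points of $\mathcal R$, it shows that $\mathcal R$ is both open and closed in $\mathcal O$. Thus $\mathcal R=\mathcal O$. △

To cover arbitrary boundary data, we use the partial regularity theorem of Anzellotti and Giaquinta [1]. It states the following for a minimizer $u$ of a convex Lagrangian $F$ with $p$-growth. If the mean of $|\nabla u-\xi_0|^p$ over $B_r(x_0)$ tends to zero with $r$, and $F$ is $C^2$ near $\xi_0$ with positive definite Hessian, then $u$ is $C^1$ near $x_0$. This theorem is not needed when the data are affine.

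**Proposition 3.** *Let $1<p<n-1$. For some number of components there is a real-analytic $F\in\Gamma_p$, with positive definite Hessian, having the following property. For every $\Omega$, every $\varphi\in W^{1,p}$ and every $\delta>0$, there is a continuous $\delta$-perturbation $G(x,\xi)$, convex in $\xi$, such that $\mathfrak A(G)\ne\emptyset$ and*
$$\|w-u\|_{L^\infty(\Omega)}=\infty\qquad\forall\,w\in\mathfrak A(G),$$
*where $u$ is the unique element of $\mathfrak A(F)$. Every such $w$ is unbounded.*

*Proof of Proposition 3:* Choose $p<\kappa<n-1$, and let $F_0,U,\Sigma$ be given by Proposition 2. Note that $\alpha<0$. Add one component, and apply Lemma 7 to
$$F_1(\xi',\zeta)=F_0(\xi')+|\zeta|^p,\qquad\zeta\in\mathbb R^n .$$
Let $F$ be the resulting Lagrangian. Its minimizer $u$ is unique by strict convexity. By [1], applied at an $L^p$-Lebesgue point of $\nabla u$, the map $u$ is $C^1$ on some ball $B\Subset\Omega$. We take the center of $B$ as origin.

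Put $P=(0,\zeta)$ and $Q=(0,p|\zeta|^{p-2}\zeta)$, so that $\mathcal D_{F_1}(P,Q)=0$. Take $|\zeta|$ so large that the error in (17) is less than $\delta/2$ whenever $|\sigma|\ge|Q|$. Lemma 8 provides a pair $(v_0,\sigma_0)$ with $(\nabla v_0,\sigma_0)=(P,Q)$ on some $B_r\Subset B$. For $\eta>0$, set
$$v=v_0+\eta\,(\chi_rU,0),\qquad\sigma=\sigma_0+\eta^{p-1}(\Sigma^{(r)},0).$$
Then $v\in\varphi+W_0^{1,p}$, $\sigma\in L^{p'}$ and $\operatorname{div}\sigma=0$. On $B_r$ we have $|\sigma|\ge|Q|$ and, by homogeneity,
$$\mathcal D_{F_1}(\nabla v,\sigma)=\eta^p\,\mathcal D_{F_0}\big(\nabla(\chi_rU),\Sigma^{(r)}\big).$$
The last factor vanishes on $B_{r/2}$ and is bounded elsewhere. For small $\eta$, it follows that $\mathcal D_F(\nabla v,\sigma)<\delta$ almost everywhere in $\Omega$.

Consider the affine functions
$$\ell_x(\xi)=F(\nabla v(x))+\sigma(x)\cdot(\xi-\nabla v(x))=F(\xi)-\mathcal D_F(\xi,\sigma(x))+\mathcal D_F(\nabla v(x),\sigma(x)). \tag{19}$$
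Define $G(x,\xi)=\max(F(\xi),\ell_x(\xi))$ for $x\in B\setminus\{0\}$, and $G(x,\xi)=F(\xi)$ otherwise. Then $G$ is convex in $\xi$, and $F\le G\le F+\delta$.

Outside a compact subset of $B$ we have $\ell_x\le F$. As $x\to0$ we have $|\sigma(x)|\to\infty$, so $\ell_x\to-\infty$ locally uniformly. These two facts show that $G$ is continuous.

For every $w\in\varphi+W_0^{1,p}$,
$$\int_\Omega G(x,\nabla w)\ge\int_\Omega\ell_x(\nabla w)=\int_\Omega F(\nabla v)=\int_\Omega G(x,\nabla v).$$
Hence $v\in\mathfrak A(G)$. If $w$ is any element of $\mathfrak A(G)$, equality holds, and so $F(\nabla w)\le\ell_x(\nabla w)$ almost everywhere. By (19), $\mathcal D_F(\nabla w,\sigma)\le\delta$. Near the origin $|\sigma|$ is comparable to $|x|^\beta$, and therefore
$$\sigma\cdot\nabla w\ge F^\star(\sigma)+F(\nabla w)-\delta\ge c|x|^{-\kappa}-C .$$

Suppose that $w$ is bounded near the origin. Testing $\operatorname{div}\sigma=0$ with $\chi_\rho w$ gives, for small $\rho$,
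$$c\rho^{n-\kappa}-C\rho^n\le\int\chi_\rho\,\sigma\cdot\nabla w=-\int w\cdot(\sigma\nabla\chi_\rho)\le C\rho^{n-1+\beta}=C\rho^{n-\kappa-\alpha}.$$
This is impossible, since $\alpha<0$. Thus $w$ is unbounded near a point where $u$ is continuous. △

4.2. **The main result.**

**Theorem 1.** *Let $n\ge2$ and $1<p<\infty$. The following statements are equivalent:*

*i) $p\ge n-1$;*

*ii) for every $m$, every $F\in\Gamma_p$, every bounded $C^1$ domain $\Omega$ and every Lipschitz $\varphi$, the problem $(F,\Omega,\varphi)$ is Ulam stable;*

*iii) for every $m$ and every real-analytic $F\in\Gamma_p$ with positive definite Hessian, at least one problem $(F,\Omega,\varphi)$ is Ulam stable;*

*iv) for every $m$ and every $F\in\Gamma_p$, all local minimizers are locally Hölder continuous;*

*v) for every $m$ and every strictly convex $F\in\Gamma_p$, all local minimizers are locally bounded.*

*Proof of Theorem 1:* By Proposition 1, statement i) implies ii) and iv). Clearly ii) implies iii), and iv) implies v). If $p<n-1$, then Proposition 3 contradicts iii), and Proposition 2 with $p<\kappa<n-1$ contradicts v). △

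**Remark 1.** The exponent in Proposition 1 i) is optimal as well. Letting $\kappa$ increase to $n-1$ in Proposition 2 shows that no fixed Hölder exponent larger than $1-(n-1)/p$ is valid for all $m$ and all $F\in\Gamma_p$. In particular, for strictly convex Lagrangians of quadratic growth in the plane, the best exponent valid for the whole class is $1/2$.

**Remark 2.** The number of components in Propositions 2 and 3 depends on $n$, $p$ and $\kappa$, and we have not determined the least possible one. The homogeneous Lagrangian $F_0$ is not claimed to be smooth, and the Hessian of the analytic Lagrangian in Proposition 3 is only shown to be positive definite at each point.
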